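# Short runs of the improved primal simplex with small complementary problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Emine, Soumis and El Hallaoui guarantee progress in the improved primal simplex (IPS) by protecting a set $\mathcal R$ of small variables in the complementary problem. Each protected variable adds a row, so this subproblem can be as large as the linear program itself. We ask how many variables need protection.

Take a linear program with $m$ rows, a finite optimum and integer data of encoding length $\ell$, and let $1\le k\le m$. We prove that there exist parameters, with $|\mathcal R|<k$ at every iteration, that lead to an exact optimum in $2^{O(\log^2(2m/k))}\,k\ell$ iterations. This is still polynomial for $k=\lceil m/2^{\sqrt{\log m}}\rceil$. The main step is a Kalai–Kleitman bound that depends only on the ratio $m/k$: from any vertex, an optimum is reached by optimizing successively over $2^{O(\log^2(2m/k))}$ suitable faces of dimension at most $k$. These are existence results, and we give no efficient rule for choosing the parameters.

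**Keywords:** Linear programming, improved primal simplex, complementary problem, monotone diameter, circuit walks

## 1 Introduction

We study the linear program

$$(\mathcal{LP}):\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A$ is an $m\times n$ matrix of rank $m\ge1$. Throughout, $(\mathcal{LP})$ is assumed to have an optimal solution. It may be degenerate, and different vertices may have the same cost. We write $\log$ for the logarithm in base 2.

The improved primal simplex of Elhallaoui et al. (2011) finds an improving edge at a possibly degenerate vertex by solving a complementary problem. Since edges can be very short, Emine et al. (2021) modify this problem. They single out a set $\mathcal R$ of small positive variables and charge their decrease in the normalization constraint. We call these variables *protected*. The resulting directions can cross the interior of faces, and each iteration makes significant progress until the solution is $\epsilon$-optimal.

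The decomposition is attractive when the complementary problem is much smaller than $(\mathcal{LP})$. We therefore ask: *can $\mathcal R$ be limited to a vanishing fraction of $m$ while the number of iterations stays polynomial?* Two difficulties stand in the way.

### 1.1 Many small variables: a first difficulty

At a nondegenerate vertex, the complementary problem has $|\mathcal R|+1$ rows once its free variables are eliminated. Emine et al. (2021) define $\mathcal R$ by a threshold, and almost all positive variables may fall below it.

Related methods do not limit $\mathcal R$ either. The minimum-ratio rule of Wallacher (1989), analyzed for linear programs by McCormick and Shioura (2000), converges geometrically by charging the decrease of every positive variable. The same rule is a building block of the circuit augmentation algorithms of Dadush et al. (2024, 2026). Gauthier et al. (2018) describe a family of pricing problems that includes those of the simplex method, IPS and cycle canceling.

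The restriction is a real obstacle to any analysis of a single iteration. Section 6 exhibits a vertex where no choice of weights with $|\mathcal R|\le m-3$ closes more than an arbitrarily small fraction of the gap.

### 1.2 Long paths in small faces: a second difficulty

An iteration with $|\mathcal R|<k$ stays in a face of dimension at most $k$ (Lemma 1). Our question is thus about short improving paths that use only small faces.

For $k=1$ these are simplex paths. Kalai (1992) and Kalai and Kleitman (1992) proved that quasi-polynomial paths exist. The diameter bound was refined by Todd (2014), Sukegawa (2019) and Liu et al. (2026), and it remains quasi-polynomial. With no restriction on the faces, Natura (2026) proved that monotone circuit walks of length $O(m^2\log m)$ exist.

These results do not answer our question. The Kalai–Kleitman recursion discards one column at a time, and loses a factor of order $m$ when it halves the number $m$ of relevant rows. Stopping it when $k$ rows remain leads to a bound of the form $m^{O(\log(2m/k))}$, which is polynomial only for $k=\Omega(m)$.

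### 1.3 Contribution and organization of the paper

A *$k$-round* consists of choosing a face of dimension at most $k$ through the current vertex and moving to an optimal vertex of that face. For $1\le k\le m$, let $p$ be the least nonnegative integer such that

$$2^p\ \ge\ (2p+1)\,\frac mk .\tag{1}$$

This number depends only on $m/k$, and $p=(1+o(1))\log(m/k)$ as $m/k\to\infty$. We prove the following.

* From any vertex, fewer than $3\cdot2^{p(p+1)}$ suitably chosen $k$-rounds reach an optimum (Proposition 2). For instance, with $k=\lceil m/100\rceil$, the number of rounds is bounded by an absolute constant.
* For integer data of encoding length $\ell$, there exist parameters with $|\mathcal R|<m/2^{\sqrt{\log m}}$ for which IPS reaches an exact optimum in $m^{2+o(1)}\ell$ iterations (Proposition 3).
* For arbitrary real data, monotone circuit walks of length $m^{3+o(1)}$ exist within faces of dimension at most $\lceil m/2^{\sqrt{\log m}}\rceil$ (Proposition 4, which uses Natura's theorem).

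To our knowledge, no bound depending only on $m/k$, and no polynomial bound for faces of dimension $o(m)$, was known. Like the Kalai–Kleitman theorem, our results assert that short runs exist. The parameters depend on the whole linear program, including its costs.

The outline of our recursion is that of Kalai and Kleitman. The new idea is to treat a set of variables as basic even when a few of them are not, and to combine this tolerance with a greedy covering by a few bases. Columns can then be discarded in large blocks.

Section 2 recalls the framework, and Section 3 relates small complementary problems to small faces. Section 4 bounds the number of rounds. Section 5 derives the iteration bounds, Section 6 gives an example and a lower bound, and Section 7 concludes.

## 2 Improved primal simplex framework

### 2.1 Faces and bases

Let $X$ be the feasible region. For $T\subseteq\{1,\dots,n\}$, put

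$$X_T=\{x\in X:\operatorname{supp}x\subseteq T\},\qquad V_T=\{d\in\mathbb R^n:Ad=0,\ \operatorname{supp}d\subseteq T\}.$$

Each nonempty $X_T$ is a face of dimension at most $\dim V_T$. Conversely, let $G$ be a nonempty face and let $T$ be the union of the supports of its points. Then $G=X_T$ and $\dim G=\dim V_T$, because $G$ contains a point that is positive on all of $T$.

A *basis* always means a feasible basis, viewed as a set $B$ of $m$ indices. Its basic solution is $x(B)$ and its cost is $c(B)=c^Tx(B)$. We use two standard facts.

* If $T$ contains a basis, then $\dim X_T\le|T|-m$, and every vertex of $X_T$ equals $x(B)$ for some basis $B\subseteq T$.
* Every nonempty face has an optimal vertex. A vertex that is not optimal on a face is joined by an edge of that face to a strictly cheaper vertex.

### 2.2 Complementary problem

Let $x$ be a nonoptimal vertex, let $\mathcal P=\operatorname{supp}x$, and let $\mathcal Z$ be the set of all its zero variables. The *parameters* are a partition $\mathcal P=\mathcal S\cup\mathcal R$ and weights $\lambda\in\mathbb R^{\mathcal L}_{>0}$ and $\gamma\in\mathbb R^{\mathcal R}_{>0}$, where $\mathcal L=\mathcal R\cup\mathcal Z$. The complementary problem of Emine et al. (2021) is

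$$(\mathcal{NCLP}):\qquad\begin{aligned}\min\quad&-c_{\mathcal S}^Tu-c_{\mathcal R}^Tw+c_{\mathcal L}^Tv\\ &-A_{\mathcal S}u-A_{\mathcal R}w+A_{\mathcal L}v=0\\ &\lambda^Tv+\gamma^Tw\le1,\qquad v\ge0,\quad w\ge0 .\end{aligned}$$

A solution defines the direction $d$ with $d_{\mathcal S}=-u$, $d_{\mathcal R}=v_{\mathcal R}-w$ and $d_{\mathcal Z}=v_{\mathcal Z}$. Eliminating $u$ leaves $m-|\mathcal P|+|\mathcal R|+1$ rows.

We adopt two conventions. First, protected variables may increase as well as decrease, as in the proof of Proposition 2 of Emine et al. (2021). Second, zero variables compatible with $\mathcal S$ stay in $\mathcal L$, so no reduced problem is solved and every move is counted. This matters because the reduced problem can be all of $(\mathcal{LP})$.

An *iteration* has three steps.

1. Choose the parameters and take an optimal extreme point of $(\mathcal{NCLP})$.
2. Move as far as possible along its direction, to a point $x^+$.
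3. Replace $x^+$ by a vertex $x'$ with $\operatorname{supp}x'\subseteq\operatorname{supp}x^+$ and $c^Tx'\le c^Tx^+$.

The last step is the *purification*. All our bounds hold whichever such vertex it returns.

## 3 Small complementary problems and small faces

We first show that limiting $\mathcal R$ limits the dimension of the face in which an iteration moves.

**Lemma 1** *If $|\mathcal R|<k$, then $x$ and $x'$ lie in a common face of dimension at most $k$.*

**Proof.** Let $(u,v,w)$ be the extreme point used. Put $E=\{j\in\mathcal Z:v_j>0\}$ and $T=\mathcal P\cup E$. Both $x$ and $x'$ lie in $X_T$.

Suppose that $\dim V_T\ge|\mathcal R|+2$. Then some nonzero $g\in V_T$ satisfies $g_{\mathcal R}=0$ and $\lambda_E^Tg_E=0$. Replacing $(u,v_E)$ by $(u-\theta g_{\mathcal S},\,v_E+\theta g_E)$ preserves feasibility for all small $\theta$ of either sign. This contradicts extremality, so $\dim V_T\le|\mathcal R|+1\le k$. $\square$

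Conversely, small complementary problems can optimize over any small face. A nonzero vector of a subspace is *elementary* if its support is minimal under inclusion. We use the conformal decomposition theorem (Rockafellar, 1969; see Natura, 2026, Lemma 2.2). It states that every vector $d$ of a subspace $V$ is a sum of at most $\dim V$ elementary vectors $g$ of $V$, each satisfying $g_jd_j\ge0$ and $|g_j|\le|d_j|$ for all $j$.

The first half of the next proof is the usual argument for geometric convergence of circuit augmentation (McCormick and Shioura, 2000).

**Lemma 2** *Let $G$ be a face of dimension at most $k$, with minimum cost $z_G$. Let $x$ be a vertex of $G$ with $c^Tx>z_G$. There exist parameters with $|\mathcal R|<k$ for which every outcome $x'$ of the iteration lies in $G$ and satisfies*

$$c^Tx'-z_G\le\Big(1-\frac1k\Big)\,(c^Tx-z_G).$$

**Proof.** Write $G=X_T$ with $\dim V_T\le k$, and let $y$ be optimal on $G$. Decompose $y-x$ conformally in $V_T$. One term $g$ satisfies $c^Tg\le-(c^Tx-z_G)/k$, and conformality gives $x+g\ge0$. A maximal step along $g$, followed by purification, therefore stays in $G$ and achieves the stated decrease. It remains to make $(\mathcal{NCLP})$ return $g$.

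Let $E=\{j\in\mathcal Z:g_j>0\}$. This set is nonempty, because $g_{\mathcal Z}\ge0$ and the columns of $A_{\mathcal P}$ are independent. The space $V=V_{\mathcal P\cup E}\subseteq V_T$ contains $g$. Since $g$ is elementary, the vectors of $V$ that vanish on $\mathcal P\setminus\operatorname{supp}g$ are the multiples of $g$. We can thus select $\mathcal R\subseteq\mathcal P\setminus\operatorname{supp}g$ with $|\mathcal R|=\dim V-1<k$ such that

$$\{d\in V:d_{\mathcal R}=0\}=\mathbb R g.\tag{2}$$

Set $\lambda_j=1$ for $j\in E$, and give all other weights a common value $t$.

Without the normalization constraint, the feasible set of $(\mathcal{NCLP})$ is a cone that does not depend on $t$. It is pointed, since $(v,w)\ge0$ determines $u$. The nonzero extreme points of $(\mathcal{NCLP})$ are its normalized extreme rays.

By (2), the face of this cone on which all variables of weight $t$ vanish is the ray of $g$. Its normalized cost is negative and independent of $t$. The normalized cost of each of the finitely many other extreme rays tends to zero as $t\to\infty$. For large $t$, the ray of $g$ therefore gives the unique optimum. $\square$

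Lemmas 1 and 2 lead us to count $k$-rounds. At a nondegenerate vertex, a $k$-round amounts to adding at most $k$ columns to the basis and reoptimizing over the resulting columns. A round never increases the cost.

If a face has several optimal vertices, we do not control which one is returned. When we say that $N$ rounds suffice, we mean that they suffice for every such outcome.

## 4 Theoretical results

Fix $k\ge1$. Until the end of the proof of Proposition 1, $h\ge1$ and $p\ge0$ are any integers with

$$m\le2^ph\qquad\text{and}\qquad h+2p(h-1)\le k.\tag{3}$$

All rounds are $k$-rounds.

We prove a more general statement by induction. A *task* is a triple $(T,F,e)$, where $T$ is a set of indices containing a basis, $F$ is any set of indices, and $e\ge0$ is an integer. One should think of $T$ as the columns still in use and of $F$ as variables that are expected to be basic, with up to $e$ exceptions.

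* A basis $B\subseteq T$ is *close* if $|F\setminus B|\le e$.
* A vertex of $X_T$ *completes* the task if it is optimal on $X_T$, or if it equals $x(B)$ for some basis $B\subseteq T$ that is not close.
* The task *takes $N$ rounds* if, from every vertex of $X_T$, at most $N$ rounds in faces of $X_T$ suffice to reach a vertex that completes it.

For $0\le q\le p$, a task has *level $q$* if

$$|F|\ge m-2^qh\qquad\text{and}\qquad e=e_q:=(p-q)(h-1).$$

Two close bases $B,B'$ share at least $|F|-2e$ indices. At every level, $2e\le k-h$ by (3). Hence

$$|B\cup B'|\ \le\ m+k+(m-|F|)-h.\tag{4}$$

We begin with the case in which all close bases are near each other. It includes level 0.

**Lemma 3** *A task of any level with $|F|\ge m-h$ takes two rounds.*

**Proof.** If the current vertex does not complete the task, it equals $x(B)$ for a close basis $B$. Let $B^*$ be a cheapest close basis. By (4), the face $X_{B\cup B^*}$ has dimension at most $k$. One round in this face reaches a vertex of cost at most $c(B^*)$.

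If that vertex is not optimal on $X_T$, a second round follows an improving edge of $X_T$. The new vertex is cheaper than every close basis, so none of its bases in $T$ is close. $\square$

The next lemma is the central step. It discards a block of columns at the price of two tasks of lower level.

**Lemma 4** *Let $1\le q\le p$ and $M=\min\{h,2^{q-1}\}$. Suppose that every task of level $q-1$ takes $N$ rounds. Let $(T,F,e_q)$ be a task of level $q$ with $|F|<m$. From any vertex of $X_T$, $N$ rounds in $X_T$ suffice either to complete this task or to reach a vertex of $X_{T'}$, for some $T'\subseteq T$ with the following properties.*

*(a) $T'$ is the union of two close bases.*

*(b) $|T\setminus T'|\ge h/M$.*

*(c) From any vertex that completes $(T',F,e_q)$, $N+1$ rounds in $X_T$ suffice to complete $(T,F,e_q)$.*

**Proof.** In this proof, "close" refers to the task $(T,F,e_q)$. Put $\mu=m-|F|$, so that $1\le\mu\le2^qh$. We will use the following observation repeatedly.

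> $(*)$ Let $J\subseteq T\setminus F$ with $|J|\ge\mu/2$. From any vertex of $X_T$, $N$ rounds suffice either to complete $(T,F,e_q)$ or to reach $x(B)$ for a close basis $B$ with $|J\setminus B|\ge h$.

Indeed, $(T,F\cup J,e_{q-1})$ has level $q-1$, so it takes $N$ rounds. Suppose that the vertex reached does not complete $(T,F,e_q)$. Then it is not optimal on $X_T$, and all its bases in $T$ are close. One of these bases $B$ must satisfy $|(F\cup J)\setminus B|\ge e_{q-1}+1=e_q+h$. Since $|F\setminus B|\le e_q$, we get $|J\setminus B|\ge h$.

*A greedy sequence of bases.* Choose $I_0\subseteq T\setminus F$ with $|I_0|=\mu$, which is possible because $|T|\ge m$. For $i=1,2,\dots$, as long as $|I_{i-1}|>\mu/2$, let

$$B_i\ \text{ be a cheapest close basis with }\ |I_{i-1}\setminus B_i|\ge h,\qquad I_i=I_{i-1}\cap B_i .$$

If no such basis exists at some step $i$, then $(*)$ with $J=I_{i-1}$ completes the task in $N$ rounds, and we are done.

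Otherwise the process stops at an index $r\ge1$ with $|I_r|\le\mu/2<|I_{r-1}|$. Each step removes at least $h$ indices, so $(r-1)h<\mu/2\le2^{q-1}h$. Hence $r\le2^{q-1}$. Since $I_i\subseteq I_{i-1}$, the basis $B_{i+1}$ was a candidate at step $i$. Therefore

$$c(B_1)\le\dots\le c(B_r).\tag{5}$$

*Reaching a smaller face.* Put $W=I_0\setminus I_r$, so that $|W|\ge\mu/2$, and apply $(*)$ with $J=W$. Unless the task is completed, we reach $x(B)$ for a close basis $B$ with $|W\setminus B|\ge h$.

Every index of $W$ is missing from at least one of $B_1,\dots,B_r$. For some $i\le r$, at least $h/r$ indices of $W$ are thus missing from both $B$ and $B_i$. Set $T'=B\cup B_i$. The current vertex lies in $X_{T'}$, and (a) holds. Moreover, $|T\setminus T'|$ is a positive integer that is at least $h/2^{q-1}$, which gives (b).

*Returning to $T$.* Let $y$ complete $(T',F,e_q)$. If $y$ has a basis in $T'$ that is not close, it also completes $(T,F,e_q)$. Otherwise $y$ is optimal on $X_{T'}$, and (5) gives $c^Ty\le c(B_i)\le c(B_r)$.

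If $y$ is optimal on $X_T$, we are done. If not, one round along an improving edge of $X_T$ brings the cost strictly below $c(B_r)$. Now apply $(*)$ with $J=I_{r-1}$. Its second outcome would give a close basis that misses at least $h$ indices of $I_{r-1}$ and is cheaper than $B_r$. This contradicts the choice of $B_r$. The task is therefore completed, which proves (c). $\square$

We now count the rounds at each level.

**Proposition 1** *Assume (3). For $0\le q\le p$, every task of level $q$ takes $N_q$ rounds, where*

$$N_q+1=3\prod_{i=1}^{q}\min\{4^i,\ 2^{i+1}h\}.$$

**Proof.** We use induction on $q$. Lemma 3 covers $q=0$, since $N_0=2$. It also covers every task with $|F|\ge m$. So let $q\ge1$ and $|F|<m$, and put $M=\min\{h,2^{q-1}\}$.

Start with $T_0=T$, and do the following for $j=0,1,\dots$

* If $|T_j|\le m+k$, one round in $X_{T_j}$ completes $(T_j,F,e_q)$, and we stop.
* Otherwise apply Lemma 4 to $(T_j,F,e_q)$. Stop if this task is completed. If it is not, continue with $T_{j+1}=T'$.

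After stopping, use property (c) to complete the tasks of the earlier sets in reverse order, ending with $T_0$. Each application of Lemma 4 accounts for at most $2N_{q-1}+1$ rounds in total.

By (a) and (4), $|T_1|\le m+k+(2^q-1)h$. By (b), for $j\ge1$,

$$|T_j|\le m+k+(2^q-1)h-(j-1)\frac hM .$$

Lemma 4 is applied to $T_j$ only if $|T_j|>m+k$. For $j\ge1$ this forces $j\le(2^q-1)M$. Including $j=0$, there are at most $2^qM$ applications. Since $2^qM\ge2$, the number of rounds is at most

$$2^qM(2N_{q-1}+1)+1\ \le\ 2^{q+1}M\,(N_{q-1}+1)-1\ =\ N_q.\qquad\square$$

Our main result follows by choosing $h$.

**Proposition 2** *Suppose that $(\mathcal{LP})$ has an optimal solution. Let $1\le k\le m$, and let $p$ be defined by (1). From any vertex, fewer than*

$$3\cdot2^{p(p+1)}$$

*suitably chosen $k$-rounds reach an optimal vertex. As $m/k\to\infty$, this bound is $(m/k)^{(1+o(1))\log(m/k)}$.*

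**Proof.** Take $h=\lceil m/2^p\rceil$. Then $m\le2^ph$, and (1) gives

$$h+2p(h-1)=1+(2p+1)(h-1)<1+(2p+1)\frac m{2^p}\le1+k .$$

The left side is an integer, so (3) holds. The task $(\{1,\dots,n\},\emptyset,0)$ has level $p$. Every basis is close for it, so only an optimal vertex completes it. By Proposition 1, it takes fewer than $3\prod_{i=1}^p4^i=3\cdot2^{p(p+1)}$ rounds. $\square$

For $k=1$ one can instead take $h=1$ and $p=\lceil\log m\rceil$ in (3). Proposition 1 then gives an improving edge path of length $m^{(1/2+o(1))\log m}$, so a Kalai–Kleitman bound is a special case.

Proposition 2 also has a form without costs. A polytope of dimension $D$ with $D+m$ facets can be written in standard form with $m$ rows, and any of its vertices can be made the unique optimum. For $1\le k\le m$, any two of its vertices are therefore joined by a chain of fewer than $3\cdot2^{p(p+1)}$ faces of dimension at most $k$, in which consecutive faces share a vertex.

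## 5 Polynomial IPS with small complementary problems

The scheme has two loops. The outer loop selects faces as in Section 4. The inner loop optimizes over the selected face by IPS iterations, with the parameters of Lemma 2.

Let $\Gamma$ be the ratio of the largest to the smallest positive difference between the costs of two vertices, with $\Gamma=1$ if all these costs are equal. For integer data of encoding length $\ell$, Cramer's rule gives $\ln\Gamma=O(\ell)$.

**Proposition 3** *Under the assumptions of Proposition 2, and from any starting vertex, the parameters can be chosen with $|\mathcal R|<k$ at every iteration so that IPS reaches an optimal vertex in at most*

$$3\cdot2^{p(p+1)}\,(1+k\ln\Gamma)$$

*iterations, whatever vertices the purification returns. In particular, for integer data of encoding length $\ell$, there exist runs of $m^{2+o(1)}\ell$ iterations in which always $|\mathcal R|<m/2^{\sqrt{\log m}}$.*

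**Proof.** Consider a round in a face $G$, and apply Lemma 2 as long as the current vertex is not optimal on $G$. After $t$ iterations, the gap on $G$ has been multiplied by at most $e^{-t/k}$. This gap is a difference between the costs of two vertices, so it is zero once $t>k\ln\Gamma$. One round is therefore carried out by at most $1+k\ln\Gamma$ iterations. Proposition 2 applies whichever optimal vertex of $G$ is reached, and gives the first bound.

For $k=\lceil m/2^{\sqrt{\log m}}\rceil$, we have $p(p+1)\le(1+o(1))\log m$ and $k-1<m/2^{\sqrt{\log m}}$. The second statement follows. $\square$

On a nondegenerate program, each complementary problem in such a run has at most $k$ rows after the free variables are eliminated. This is smaller than $m$ by a factor that eventually exceeds every fixed power of $\log m$.

The dependence on the data disappears if the iterates need not be vertices. A *circuit walk* is a sequence of maximal feasible steps along elementary vectors of $\ker A$. It is *monotone* if the cost never increases. We use the monotone form of the theorem of Natura (2026). It states that, in a standard-form linear program with at most $m$ rows ($m\ge2$) and a finite optimum, every vertex is joined to an optimal vertex by a monotone circuit walk of length $O(m^2\log m)$.

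**Proposition 4** *Under the assumptions of Proposition 2, with $m\ge2$, every vertex is joined to an optimal vertex by a monotone circuit walk of length $O(2^{p(p+1)}m^2\log m)$ in which every step lies in a face of dimension at most $k$. For $k=\lceil m/2^{\sqrt{\log m}}\rceil$, this bound is $m^{3+o(1)}$.*

**Proof.** A face $X_T$ is a standard-form polyhedron in the variables of $T$, with at most $m$ independent rows. Its elementary vectors are elementary in $\ker A$, and its maximal steps are maximal in $X$. Carry out each round of Proposition 2 by applying Natura's theorem to the selected face. $\square$

## 6 Numerical example

This example shows why progress has to be measured over several iterations. It is a higher-dimensional version of the familiar situation in which all edges at a vertex are short (Emine et al., 2021; De Loera et al., 2022).

Let $\nu=m-1\ge2$ and $0<\eta<2/(\nu-1)$. With $y_{\nu+1}=y_1$, consider

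$$\begin{aligned}\min\quad&-(y_1+\dots+y_\nu)\\ &y_i-y_{i+1}+s_i=\eta\qquad(i=1,\dots,\nu)\\ &y_1+\dots+y_\nu+s_0=\nu,\qquad y\ge0,\quad s\ge0 .\end{aligned}$$

We start at $y=0$. The optimal value is $-\nu$, attained at $y=(1,\dots,1)$.

**Proposition 5** *In this example, fewer than $\nu/k$ iterations with $|\mathcal R|<k$ close at most a fraction $\eta(\nu-1)/2$ of the initial gap, whatever the weights. The same holds for $k$-rounds.*

**Proof.** If some $y_i$ is zero, then $y_{i-j}\le j\eta$ for $j=1,\dots,\nu-1$, with indices taken cyclically. In that case

$$y_1+\dots+y_\nu\le\eta\,\nu(\nu-1)/2<\nu.\tag{6}$$

We next check that a feasible point has at most $\nu$ zero variables. If no $y_i$ is zero, this follows from $s_1+\dots+s_\nu=\nu\eta>0$. Suppose instead that $a\ge1$ of the $y_i$ are zero. Then $s_0>0$ by (6). The zeros of $y$ cut the cycle into $a$ arcs, and the slacks on each arc have a positive sum. So at most $\nu-a$ slacks are zero.

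Every vertex therefore has exactly $m$ positive variables, and a face of dimension at most $k$ through it involves at most $k$ others. Thus a $k$-round makes at most $k$ further $y_i$ positive. By Lemma 1, so does an iteration with $|\mathcal R|<k$. After fewer than $\nu/k$ of them, some $y_i$ is zero and (6) applies. $\square$

Taking $k=m-2$ and $\eta\to0$ proves the claim of Section 1.1.

In this example, $\lceil\nu/k\rceil$ rounds also suffice. Release the variables $y_\nu,y_{\nu-1},\dots$ in groups of $k$, keeping all other zero variables at zero. When $j<\nu$ of them have been released, the optimum has $y_{\nu+1-i}=i\eta$ for $i\le j$, and closes a fraction $\eta j(j+1)/(2\nu)$ of the gap. Once the last group is released, all the $y_i$ can increase together until the optimal value is reached. Table 1 evaluates these formulas.

**Table 1: Rounds and progress for $m=101$, $\eta=10^{-4}$**

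| $k$ | Minimum number of rounds | Gap closed before the last round |
|---|---|---|
| 1 | 100 | 0.4950% |
| 10 | 10 | 0.4095% |
| 25 | 4 | 0.2850% |
| 50 | 2 | 0.1275% |

## 7 Summary of results and future research

Significant progress at every iteration may require protecting almost all positive variables. A polynomial total number of iterations does not. For integer data and a finite optimum, suitable parameters achieve it while protecting fewer than $m/2^{\sqrt{\log m}}$ variables. The reason is that the number of faces of dimension at most $k$ needed to reach an optimum is bounded in terms of $m/k$ alone.

Two questions remain. The first is computational. The bases in Lemmas 3 and 4 solve optimization problems with cardinality constraints, and we do not know how to find them, or adequate substitutes, in polynomial time.

The second concerns the worst-case number of rounds, which lies between $(m-1)/k$ and $2^{O(\log^2(2m/k))}$. A bound polynomial in $m/k$ for all $k$ would imply the polynomial Hirsch conjecture. An intermediate goal is a number of rounds polynomial in $m$ for $k=\lceil m^{1-\delta}\rceil$, with some fixed $\delta>0$.
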